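# Learning from Positive and Unlabeled Data under Unbounded Drift with Random Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning from positive and unlabeled data* (PU learning), one would like to keep using old positive data after the distribution has changed. Existing corrections require overlap between the old and new distributions, or one class that stays fixed. When both classes keep drifting, adaptation is impossible in the worst case, however slow the drift is. In this paper, we show that adaptation becomes possible when the positive class changes at *random times*, independently of the negative class. The distributions that the classes pass through remain arbitrary. Suppose that the class-priors are known and that some classifier in a class of VC dimension $d$ is correct throughout. From $n_{\mathrm P}$ initial positive samples and $n$ unlabeled samples in each of $T$ rounds, we attain the error $\widetilde{\mathcal O}(d/\sqrt n+d\gamma+\sqrt{d/n_{\mathrm P}})$, where $\gamma$ is the largest simultaneous shift of the two classes in a single round. The horizon $T$ enters only through logarithms, and no overlap, margin, or importance weight is needed. The result follows from a risk certificate that holds for all classifiers in the class without any realizability assumption. We also prove that the terms $d/\sqrt n$ and $d\gamma$ are optimal up to logarithms, and that some logarithmic growth in $T$ is unavoidable.

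## 1 Introduction

A binary classifier is often trained once and then used for a long time. In spam detection, for example, a set of reported messages (positive data) is collected at the beginning, and afterwards only the stream of incoming messages (unlabeled data) is freely available. Both spam and legitimate mail keep changing, until the current messages have little in common with the original ones.

Without dataset shift, the classification risk can be estimated from positive and unlabeled data alone (du Plessis, Niu, and Sugiyama 2015). Sakai and Shimizu (2019) asked whether positive data can be *reused* after a shift. They showed that importance weighting allows this under the covariate shift, and that no weighting is needed if only the negative class shifts. Hammoudeh and Lowd (2020) handled an arbitrary shift of the positive class when the negative class is fixed. None of these results covers long-term drift, in which both classes eventually leave the support of the training data. Some further assumption is necessary, because two classes can slowly exchange places without leaving any trace in the unlabeled data.

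In this paper, we observe that such an exchange requires the two classes to be *synchronized*, and we show that a little randomness in the timing of one class rules it out. We let the positive class pass through an arbitrary sequence of distributions, staying at each for a random time. The negative class and the class-prior follow an arbitrary path that is independent of those times.

We prove that a classifier cannot then change its behavior on the positive class without producing detectable fluctuations in its mean output on unlabeled data. Penalizing these fluctuations gives a method whose error grows only polylogarithmically with the number of shifts. For instance, with $n$ unlabeled samples per round and a fixed model and accuracy, one positive dataset lasts for $\exp(\Omega(n^{1/6}))$ randomly ordered positive-only and negative-only shifts of arbitrary size. For the linear-in-parameter model, the method is a convex program. Finally, we give lower bounds that match up to logarithms.

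**Related work:** Gradual domain adaptation also uses a sequence of unlabeled datasets. The bound of Kumar, Ma, and Liang (2020) is exponential in $T$. The bound of Wang, Li, and Zhao (2022) has leading terms $T\Delta+T/\sqrt n$, where $\Delta$ is the average step size. Saberi et al. (2024) remove error propagation when the distributions belong to a known family with favorable geometry, such as separated Gaussians. We need no geometry, and our bound has $d\,\mathrm{polylog}(T)$ in place of the factor $T$. In exchange, we assume random timing and known class-priors, and we compete with a fixed classifier. Methods for online label shift (Bai et al. 2022) keep the class-conditional distributions fixed, and those for continuous covariate shift (Zhang et al. 2023) require a density ratio.

Searching for features with a stationary marginal distribution is an established idea (von Bünau et al. 2009). Marginal invariance does not imply class-conditional invariance in general (Zhao et al. 2019), although Gong et al. (2016) obtained this implication at the population level under a linear independence condition. Our certificate is a finite-sample implication of this kind. Its assumption is a form of the independence of mechanisms (Schölkopf et al. 2012), and its penalty is modeled on multiscale tests (Dümbgen and Spokoiny 2001).

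## 2 Background

In this section, we describe the data, recall the PU risk, and define the drift model.

### 2.1 Problem Setting

There are rounds $t=0,\dots,T$, where $T\ge2$. Round $t$ has class-conditional distributions $p_t^+$ and $p_t^-$, a class-prior $\pi_t$, and the marginal distribution
$$u_t:=\pi_tp_t^++(1-\pi_t)p_t^-.$$
We observe $n_{\mathrm P}$ samples from $p_0^+$ and $n$ samples from each $u_t$. Given the distributions, all samples are independent. Their empirical distributions are denoted by $\widehat p$ and $\widehat u_t$, and we write $\mu[g]:=\int g\,\mathrm d\mu$. The class-priors are known unless stated otherwise.

Let $\mathcal G$ be a class of $[-1,1]$-valued functions with pseudo-dimension at most $d$, where $d\ge1$. For measurability, we assume that it is pointwise separable. We use the squared loss $\ell(z):=(1-z)^2/4$. For $\{\pm1\}$-valued classifiers, this is the zero-one loss, and the pseudo-dimension is the VC dimension. The goal is to minimize the risk in the last round,
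$$R(g):=\pi_Tp_T^+[\ell(g)]+(1-\pi_T)p_T^-[\ell(-g)].$$

### 2.2 PU Classification with Old Positive Data

Since $\ell(z)-\ell(-z)=-z$, the risk can be rewritten as (du Plessis, Niu, and Sugiyama 2015)
$$R(g)=-\pi_Tp_T^+[g]+u_T[\ell(-g)].\tag{1}$$
Combining old positive data with current unlabeled data gives the empirical PUc-te risk of Sakai and Shimizu (2019):
$$\widehat R(g):=-\pi_T\widehat p[g]+\widehat u_T[\ell(-g)].$$
Its bias is $\pi_T(p_T^+[g]-p_0^+[g])$, which vanishes if the positive class never shifts. Our task is to control this bias when it does.

### 2.3 Randomly Timed Drift

To cover two examples at once, we place the rounds on a time axis. Round $t$ has a known, possibly random duration $\tau_t>0$, which does not affect sampling. It occupies $[s_t,s_{t+1})$, where $s_0=0$ and $s_{t+1}=s_t+\tau_t$.

**Assumption 1.** Let $P_0,P_1,\dots$ be a fixed sequence of distributions, and let $H_0,H_1,\dots>0$ be i.i.d. holding times with finite mean. Put $S_i:=H_0+\dots+H_{i-1}$ and $I(s):=i$ for $s\in[S_i,S_{i+1})$. Let $s\mapsto(N(s),\pi(s))$ be a step function on $[0,\infty)$, where $N(s)$ is a distribution and $0<\pi_{\min}\le\pi(s)<1$. We assume:

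1. $I$, $N$, and $\pi$ are constant during each round, and $(p_t^+,p_t^-,\pi_t)=(P_{I(s_t)},N(s_t),\pi(s_t))$.
2. The path $(N,\pi)$ is independent of the holding times.
3. $\Pr\big((H_0-H_1)^2\ge\theta\,\mathrm E[H_0]\big)\ge\theta$ for a known constant $\theta\in(0,1]$.

The learner is not told the distributions, the change times, or the law of $H_0$.

**Example 1 (simultaneous drift).** The negative class and the prior follow any fixed sequence and may change in every round. In each round, independently with probability $0<\rho\le1/2$, the positive class advances from $P_i$ to $P_{i+1}$.

Take $\tau_t=1$, so that the holding times are geometric. We have $H_0\ne H_1$ with probability at least $2/3$, and given this event, $|H_0-H_1|$ is again geometric with parameter $\rho$. Since $\frac23(1-\sqrt{\rho/3})\ge\frac13$, Assumption 1 holds with $\theta=1/3$.

**Example 2 (one-sided shifts in random order).** Fix any sequences $(P_i)$ and $(N_j)$ and a constant prior. In each round, independently, the positive class advances with probability $\rho\in(0,1)$, and otherwise the negative class advances.

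Here the learner draws artificial i.i.d. durations $\tau_t\sim\mathrm{Exp}(1)$. By Poisson thinning, the change times of the two classes become independent Poisson processes. Both $H_0$ and $|H_0-H_1|$ are exponential with rate $\rho$, so Assumption 1 again holds with $\theta=1/3$.

Finally, we measure how far both classes move in the same round. With $\kappa_t:=(1-\pi_t)/\pi_t$, let
$$\begin{aligned}
\gamma_t^+&:=\sup_{g\in\mathcal G}\big|p_t^+[g]-p_{t-1}^+[g]\big|,\\
\gamma_t^-&:=\sup_{g\in\mathcal G,\,|b|\le1}\big|\kappa_t(p_t^-[g]-b)-\kappa_{t-1}(p_{t-1}^-[g]-b)\big|,\\
\gamma&:=\max_{1\le t\le T}\min\{\gamma_t^+,\gamma_t^-\}.
\end{aligned}$$
If the positive class moves gradually, then $\gamma$ is small no matter how the negative class moves. In Example 2, $\gamma=0$ for shifts of any size.

## 3 PU Classification under Randomly Timed Drift

In this section, we introduce a penalty computed from unlabeled data, explain why random timing makes it informative, and state the main theorem.

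### 3.1 Proposed Approach

We call $g$ *stable* if $p_t^+[g]$ and $p_t^-[g]$ do not depend on $t$. The mean output of a stable classifier has the form $u_t[g]=\pi_ta+(1-\pi_t)b$. We measure departures from this form by the residual
$$D_t(g,a,b):=\frac{u_t[g]-\pi_ta-(1-\pi_t)b}{\pi_t}=(p_t^+[g]-a)+\kappa_t(p_t^-[g]-b).\tag{2}$$

A *window* is a nonempty set of consecutive rounds. For $z\in\mathbb R^{T+1}$ and an integer $m\ge1$, define the norm
$$\|z\|_{(m)}:=\max\sum_k\frac{\big|\sum_{t\in W_k}\tau_tz_t\big|}{\big(\sum_{t\in W_k}\tau_t^2\big)^{1/2}},$$
where the maximum is over families of at most $m$ disjoint windows $W_k$. By taking single-round windows, the sum of any $m$ of the values $|z_t|$ is at most $\|z\|_{(m)}$. By the Cauchy–Schwarz inequality,
$$\|z\|_{(m)}\le\min\{\|z\|_1,\sqrt m\,\|z\|_2\}.\tag{3}$$

The *instability* of $g$ is
$$V(g):=\min_{a,b\in[-1,1]}\|D(g,a,b)\|_{(m)},$$
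and $\widehat V(g)$ is obtained by replacing $u_t$ with $\widehat u_t$ in the first expression of Eq. (2). The proposed classifier is
$$\widehat g\in\operatorname*{argmin}_{g\in\mathcal G}\ \widehat R(g)+\lambda\pi_T\widehat V(g).\tag{4}$$
An approximate minimizer may be used, in which case its optimization error is added to the bounds below.

### 3.2 Effect of Random Timing

**Synchronized drift.** Consider four points $x^+,x^-,z^+,z^-$ and the prior $1/2$. In each round, the positive class moves mass $1/T$ from $x^+$ to $z^+$, and the negative class moves mass $1/T$ from $x^-$ to $z^-$. Exchanging $z^+$ and $z^-$ changes no marginal distribution, but it reverses all labels in round $T$. Hence no binary classifier learned from these data beats random guessing in both cases, even with infinitely many samples. Yet the labels are deterministic and $\gamma\le2/T$.

**Randomly timed drift.** Now let the positive class advance with probability $1/2$, and let the negative class move at half speed to keep pace. If the positive class has made $I_t$ steps, the classifier that confuses $z^+$ and $z^-$ has mean output $(t/2-I_t)/T$. This signal has order $T^{-1/2}$, which is too small to see in one round. However, it persists over order $T$ rounds, and the sampling noise averaged over those rounds has order $(nT)^{-1/2}$. The signal-to-noise ratio therefore does not decrease with $T$. Theorem 1 establishes this effect for arbitrary sequences of distributions, uniformly over $\mathcal G$.

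**Stable classifiers under the covariate shift.** Stable classifiers have $V(g)=0$, and they arise in two standard situations.

First, a classifier that is correct in every round satisfies $p_t^\pm[g]=\pm1$.

Second, suppose that $\eta(x)=p(y=+1\mid x)$ and the prior are fixed, and that each shift is one-sided. Then every function of $\eta$ is stable, including the Bayes classifier. Indeed, in a positive-only shift, $(1-\eta)u_t=(1-\eta)u_{t-1}$. Thus $\pi(p_t^+-p_{t-1}^+)=u_t-u_{t-1}$ is concentrated on $\{\eta=1\}$ and has total mass zero, so it integrates every function of $\eta$ to zero. The negative-only case is symmetric.

### 3.3 Implementation

Dynamic programming over the number of windows and the end of the last window computes $\|z\|_{(m)}$ in $\mathcal O(mT^2)$ operations. The maximizing windows also give a subgradient.

Consider the linear-in-parameter model $g(x)=\boldsymbol\beta^\top\boldsymbol\phi(x)$ with $\boldsymbol\beta\in\mathbb R^d$, $\|\boldsymbol\beta\|_2\le1$, and $\|\boldsymbol\phi(x)\|_2\le1$. Then $\widehat R$ is a convex quadratic function, and the empirical residual is linear in $(\boldsymbol\beta,a,b)$. Therefore, Eq. (4) is a convex program in $d+2$ variables. From each past unlabeled dataset, only the mean feature vector has to be stored.

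### 3.4 Convergence Analysis

Fix $0<\delta\le1/2$, and let $L:=\log(2nT/\delta)$ and $\bar\tau:=\max\{1,\tau_0,\dots,\tau_T\}$. Our main result is as follows (the proof is in Appendix A).

**Theorem 1.** *Under Assumption 1, there are constants $C_0$ and $C_1$, depending only on $\theta$, with the following property. Set $m:=\lceil C_0dL\rceil$, $\lambda:=C_0\sqrt{\bar\tau}\,L$, and*
$$\varepsilon:=C_1\left(\frac{\pi_T}{\pi_{\min}}\cdot\frac{\sqrt{\bar\tau}\,dL^{5/2}}{\sqrt n}+dL\gamma+\sqrt{\frac{d+\log(1/\delta)}{n_{\mathrm P}}}\right).$$
*With probability at least $1-\delta$ over the drift and the samples,*
$$|R(g)-\widehat R(g)|\le\lambda\pi_T\widehat V(g)+\varepsilon\quad\text{for all }g\in\mathcal G,\tag{5}$$
*and*
$$R(\widehat g)\le\inf_{g\in\mathcal G}\big\{R(g)+2\lambda\pi_TV(g)\big\}+4\varepsilon.\tag{6}$$

Given an upper bound on $\gamma$, Eq. (5) is a confidence interval for the current risk that uses no label after round $0$. It assumes neither the covariate shift nor a correct model. Eq. (6) shows that $\widehat g$ competes with the best stable classifier.

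In Example 1, $\bar\tau=1$. In Example 2, $\bar\tau\le L$ with probability at least $1-\delta$. Writing $\widetilde{\mathcal O}$ to hide powers of $L$, we obtain the following (the proof is in Appendix B).

**Corollary 2.** *Let $\mathcal G$ be a $\{\pm1\}$-valued class of VC dimension $d$, and let the prior be constant. Each statement below holds with probability at least $1-3\delta$.*

*(a) In Example 1 or 2, if some $g\in\mathcal G$ is correct in every round, then*
$$R(\widehat g)=\widetilde{\mathcal O}\Big(\frac d{\sqrt n}+d\gamma+\sqrt{\frac d{n_{\mathrm P}}}\Big).$$
*The same bound is attainable without knowing the prior.*

*(b) In Example 2, if the covariate shift condition holds and $\mathcal G$ contains the Bayes classifier, then $R(\widehat g)$ exceeds the Bayes risk by $\widetilde{\mathcal O}(d/\sqrt n+\sqrt{d/n_{\mathrm P}})$.*

## 4 Lower Bounds

In this section, we show that the terms caused by the drift cannot be removed. We call an instance *realizable* if some $g\in\mathcal G$ is correct in every round. The learner may be randomized, may know $p_0^+$ and $p_0^-$ exactly, and may output any real-valued function. The proof of the following theorem is in Appendix C.

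**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $\mathcal G$ be any $\{\pm1\}$-valued class of VC dimension $d\ge6$, and let $T\ge d$ and $\pi_t=\rho=1/2$. For every learner, each of the following exists:*

*(a) for any $\gamma_0>0$, a realizable instance of Example 1 with $\gamma\le\gamma_0$ and expected risk at least $c\min\{1,d\gamma_0\}$;*

*(b) a realizable instance of Example 2 with expected risk at least $c\min\{1,d/\sqrt n\}$;*

*(c) a realizable instance of Example 2 with expected risk at least $c\min\{1,\sqrt{(\log T)/n}\}$;*

*(d) if $T\ge16n^2$, an instance of Example 1 with $\gamma\le1/T$ and expected risk at least $c$, although some $g\in\mathcal G$ has error at most $n/\sqrt T$ in every round.*

Thus, given enough initial positive data, the realizable minimax risk is $\min\{1,d/\sqrt n\}$ in Example 2, up to logarithms. In Example 1 with $n\ge\gamma_0^{-2}$, it is $\min\{1,d\gamma_0\}$, up to logarithms. In particular, the number of unlabeled samples needed per round in Example 2 is quadratic in the VC dimension. By (c), no fixed number suffices forever.

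Part (d) explains the instability term in Eq. (6). If $p_t^\pm[g]$ stay within $\nu$ of their initial values, Eq. (3) gives $V(g)\le\nu\sqrt{m(T+1)}/\pi_{\min}$. Our method therefore tolerates $\nu$ of order $T^{-1/2}$, up to factors of $d$ and logarithms. When $n$ is polylogarithmic in $T$, no learner can improve this exponent.

## 5 Conclusions

In this paper, we studied how long positive data can be reused when both classes drift. We proved that independent random timing of one class makes the bias of the PUc-te risk controllable from unlabeled data. The resulting error is polylogarithmic in the horizon and has the optimal dependence on $d$, $n$, and $\gamma$ up to logarithms. Randomness in the timing and stability of the competing classifier cannot simply be dropped, as Section 3.2 and Theorem 3(d) show. The exact power of $\log T$ remains open: in Example 2, it lies between $1/2$ and $3$.

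## A Proof of Theorem 1

We first show that a large change in a sequence forces roughness at some scale. We then show that random holding times expose each rough interval with constant probability. Splitting the total change into many parts yields an exponentially small failure probability, which permits a union bound over $\mathcal G$.

Given real numbers $F_0,F_1,\dots$, we call an integer interval $U$ *$\beta$-rough* if it contains a set $M$ of disjoint pairs with
$$\sum_{\{k,l\}\in M}(F_k-F_l)^2\ge\beta^2|U|.$$
The first lemma uses the dyadic chain familiar from the theory of functions of bounded mean oscillation.

**Lemma 4.** *If $0\le i<j\le T$ and $|F_j-F_i|\ge\Delta$, then $[i,j]$ contains a $\Delta/(7\log T)$-rough interval.*

*Proof.* Choose $K\ge0$ with $2^K<j-i+1\le2^{K+1}$. Let $A_k$ and $B_k$ be the first and last $2^k$ indices of $[i,j]$. Along the chain $A_0,\dots,A_K,B_K,\dots,B_0$, the average of $F$ goes from $F_i$ to $F_j$. Hence two consecutive averages differ by at least $\Delta/(2K+1)$.

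For the link between $A_k$ and $A_{k+1}$, take $U=A_{k+1}$ and pair each $l\in A_k$ with $l+2^k$. The difference of the averages is $|U|^{-1}\sum_l(F_{l+2^k}-F_l)$. The links between the $B_k$ are symmetric. For the link between $A_K$ and $B_K$, take $U=[i,j]$ and pair each $l\in A_K\setminus B_K$ with $l+2^K\in B_K\setminus A_K$. The difference is $2^{-K}\sum_l(F_{l+2^K}-F_l)$, and $2^{-K}\le2/|U|$.

In every case $|M|\le|U|/2$, so
$$\frac\Delta{2K+1}\le\frac2{|U|}\sum_M|F_k-F_l|\le\Big(\frac2{|U|}\sum_M(F_k-F_l)^2\Big)^{1/2}.$$
Since $2^K\le T$ and $T\ge2$, we have $\sqrt2(2K+1)\le7\log T$. □

For $U=[i,j]$, let $W(U):=[S_i,S_{j+1})$ be the period during which $I(s)\in U$, and let $|W(U)|$ be its length.

**Lemma 5.** *There is $c_1>0$, depending only on $\theta$, such that the following holds. Fix a sequence $F$, a bounded measurable function $\psi$ on $[0,\infty)$, and disjoint $\beta$-rough intervals $U_1,\dots,U_m$ with $\beta>0$. Define*
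$$Y_k:=\frac1{\sqrt{|W(U_k)|}}\Big|\int_{W(U_k)}\big(F_{I(s)}+\psi(s)\big)\,\mathrm ds\Big|.$$
*Then $\sum_kY_k\ge c_1m\beta$ with probability at least $1-e^{-c_1m}$.*

*Proof.* Let $M_k$ be the set of pairs for $U_k$, and let $\mu:=\mathrm E[H_0]$. Generate the holding times in two steps. First draw an i.i.d. sequence $H'$ with the law of $H$. Then, for each pair in each $M_k$, exchange its two values with probability $1/2$, independently. The resulting sequence has the law of $H$.

Every exchange takes place inside one interval, so both endpoints of every $W(U_k)$ depend only on $H'$. The same is then true of $\int_{W(U_k)}\psi$. Since $\int_{W(U_k)}F_{I(s)}\,\mathrm ds=\sum_{i\in U_k}F_iH_i$, the integral in $Y_k$ equals $x_k+X_k$, where $x_k$ depends only on $H'$ and
$$X_k=\frac12\sum_{\{i,j\}\in M_k}\sigma_{ij}(F_i-F_j)(H_i'-H_j')$$
with independent uniform signs $\sigma_{ij}$. Let $v_k^2:=\mathrm E[X_k^2\mid H']$.

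Let $Z_k\in[0,1]$ be the fraction of pairs in $M_k$ with $(H_i'-H_j')^2\ge\theta\mu$, where each pair is weighted by $(F_i-F_j)^2$. Since $\mathrm E[Z_k]\ge\theta$, we have $\Pr(Z_k\ge\theta/2)\ge\theta/2$. By Markov's inequality, $\Pr(|W(U_k)|>4\mu|U_k|/\theta)\le\theta/4$.

Call $k$ *good* if $Z_k\ge\theta/2$ and $|W(U_k)|\le4\mu|U_k|/\theta$. This event has probability at least $\theta/4$ and depends only on $(H_i')_{i\in U_k}$, so these events are independent. For a good $k$,
$$v_k^2\ge\frac14\cdot\frac\theta2\cdot\theta\mu\cdot\beta^2|U_k|\ge\frac{\theta^3}{32}\beta^2|W(U_k)|.$$

Given $H'$, the $X_k$ are independent and symmetric, and $\mathrm E[X_k^4\mid H']\le3v_k^4$. The Paley–Zygmund inequality gives $\Pr(|X_k|\ge v_k/2\mid H')\ge3/16$. By symmetry, $\Pr(|x_k+X_k|\ge v_k/2\mid H')\ge3/32$.

Consequently, the number of $k$ with $Y_k\ge\beta\sqrt{\theta^3/128}$ stochastically dominates a binomial variable with parameters $m$ and $q:=3\theta/128$. By the Chernoff bound, this number is at least $qm/2$ with probability at least $1-e^{-qm/8}$. □

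In the next two lemmas, we condition on the path $(N,\pi)$. By Assumption 1, this does not change the law of the holding times. We take $C_0\ge\max\{8,28/c_1\}$.

**Lemma 6.** *Fix $g\in\mathcal G$ and $a,b\in[-1,1]$. With probability at least $1-Te^{-c_1m}$,*
$$\big|p_T^+[g]-p_0^+[g]\big|\le\lambda\|D(g,a,b)\|_{(m)}+4m\gamma.$$

*Proof.* Put $F_i:=P_i[g]-a$ and $\psi(s):=\frac{1-\pi(s)}{\pi(s)}(N(s)[g]-b)$. By Eq. (2), $F_{I(s)}+\psi(s)=D_t$ during round $t$. On $[0,s_T]$, the function $I$ jumps only at boundaries between rounds, and each jump has size one. Hence $I(s_T)\le T$. The claim is trivial if $I(s_T)=0$. It suffices to show, for each $j\in\{1,\dots,T\}$, that the probability that $I(s_T)=j$ and the claim fails is at most $e^{-c_1m}$.

We may assume $F_j\ne F_0$, and by changing the signs of $F$ and $\psi$, that $F_j>F_0$. Let $\Delta:=(F_j-F_0)/(4m)$ and $i_0:=0$. Let $i_{k+1}$ be the first index in $(i_k,j]$ at which $F$ is at least $F_{i_k}+\Delta$, as long as one exists. If $i_K$ is the last index obtained, then $F_j<F_{i_K}+\Delta$. These indices do not depend on the holding times.

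*Case 1: $K\ge2m$.* The $m$ intervals $[i_{2k},i_{2k+1}]$, $0\le k<m$, are disjoint and lie in $[0,j-1]$. By Lemma 4, each contains a $\Delta/(7\log T)$-rough interval $U_k$. By Lemma 5, with probability at least $1-e^{-c_1m}$,
$$\sum_kY_k\ge\frac{c_1(F_j-F_0)}{28\log T}.$$
If $I(s_T)=j$, each $W(U_k)$ is the union of the rounds in a window $W_k$, and these windows are disjoint. The integral in $Y_k$ is $\sum_{t\in W_k}\tau_tD_t$, and $\sum_{t\in W_k}\tau_t^2\le\bar\tau|W(U_k)|$. Therefore $\sum_kY_k\le\sqrt{\bar\tau}\|D\|_{(m)}$, which gives $F_j-F_0\le\lambda\|D\|_{(m)}$.

*Case 2: $K<2m$.* Let $r_k:=F_{i_k}-F_{i_k-1}$ for $1\le k\le K$. By the minimality of $i_k$, we have $F_{i_k}-F_{i_{k-1}}<\Delta+r_k$. Summing gives
$$F_j-F_0<(K+1)\Delta+\sum_kr_k\le\frac{F_j-F_0}2+\sum_kr_k.$$
Suppose $I(s_T)=j$, and let $t_k$ be the round in which $I$ reaches $i_k$. Then $r_k\le\gamma_{t_k}^+$, and Eq. (2) also gives $r_k\le\gamma_{t_k}^-+|D_{t_k}-D_{t_k-1}|$. Hence $r_k\le\gamma+|D_{t_k}|+|D_{t_k-1}|$. The rounds $t_k$ are distinct and fewer than $2m$, so $\sum_kr_k\le2m\gamma+4\|D\|_{(m)}$. Thus $F_j-F_0\le4m\gamma+8\|D\|_{(m)}$, and the claim follows from $\lambda\ge8$. □

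We now use the following bound (Haussler 1995). For every probability measure $Q$ and $0<\xi\le1$, the class $\mathcal G$ contains a $\xi$-net in $L^1(Q)$ of size at most $e(d+1)(4e/\xi)^d$.

**Lemma 7.** *If $C_0$ is large enough, then with probability at least $1-\delta/4$, all $g\in\mathcal G$ satisfy*
$$\big|p_T^+[g]-p_0^+[g]\big|\le\lambda V(g)+4m\gamma+\frac{3\lambda}{n\pi_{\min}}.$$

*Proof.* Let $Q$ be the uniform mixture of $P_0,\dots,P_T$ and the values of $N$ on its first $T+1$ intervals of constancy (or on all of them, if there are fewer). These at most $2T+2$ distributions do not depend on the holding times, and they include every $p_t^\pm$ with $t\le T$.

Let $\zeta:=1/(n(T+1))$. Take a $\zeta/(2T+2)$-net of $\mathcal G$ in $L^1(Q)$, and a $\zeta$-net of $[-1,1]$ for each of $a$ and $b$. The logarithm of the number of triples is $\mathcal O(d\log(2nT))$. For large $C_0$, a union bound shows that the conclusion of Lemma 6 holds for all of them with probability at least $1-\delta/4$.

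Given $g$, let $(a,b)$ attain $V(g)$, and let $(g',a',b')$ be an approximating triple from the nets. Then $|p_t^\pm[g]-p_t^\pm[g']|\le\zeta$ for all $t$, so the two residuals differ by at most $2\zeta/\pi_{\min}$ in each coordinate. By Eq. (3),
$$\|D(g',a',b')\|_{(m)}\le V(g)+\frac2{n\pi_{\min}}.$$
Apply the conclusion of Lemma 6 to $(g',a',b')$. Replacing $g'$ by $g$ on its left-hand side costs at most $2\zeta\le\lambda/(n\pi_{\min})$. □

Finally, we prove Theorem 1. Condition on all distributions and durations. We use the following standard inequality, in which $C$ is universal. For independent points $x_i$ and fixed weights $w_i$, with probability at least $1-\delta'$,
$$\sup_{g\in\mathcal G}\Big|\sum_iw_i\big(g(x_i)-\mathrm E[g(x_i)]\big)\Big|\le C\|w\|_2\sqrt{d+\log(1/\delta')}.\tag{7}$$
Indeed, symmetrization and Dudley's entropy bound show that the expected supremum is $\mathcal O(\|w\|_2\sqrt d)$, using Haussler's bound for the measure proportional to $\sum_iw_i^2\delta_{x_i}$. The bounded differences inequality gives the tail (see Boucheron, Lugosi, and Massart 2013). The same bound holds with $\ell(-g)$ in place of $g$, because $\ell$ is $1$-Lipschitz on $[-1,1]$.

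Let $\xi_t(g):=(\widehat u_t[g]-u_t[g])/\pi_t$. By the triangle inequality, $|\widehat V(g)-V(g)|\le\|\xi(g)\|_{(m)}$. This norm is the maximum of $\sum_t\alpha_t\xi_t(g)$ over the vectors $\alpha$ determined by a choice of at most $m$ disjoint windows and their signs. There are at most $(T+2)^{2m}$ such vectors, and each has $\|\alpha\|_2^2\le m$.

For each $\alpha$, apply Eq. (7) with weight $\alpha_t/(n\pi_t)$ on every sample of round $t$. These weights satisfy $\|w\|_2^2\le m/(n\pi_{\min}^2)$. By a union bound, with probability at least $1-\delta/4$,
$$\sup_{g\in\mathcal G}|\widehat V(g)-V(g)|\le\frac{C'm}{\pi_{\min}}\sqrt{\frac Ln}\tag{8}$$
for a universal $C'$. Two more applications of Eq. (7) show that, with probability at least $1-\delta/2$, all $g\in\mathcal G$ satisfy
$$\begin{aligned}
\big|\widehat p[g]-p_0^+[g]\big|&\le C\sqrt{(d+\log(4/\delta))/n_{\mathrm P}},\\
\big|(\widehat u_T-u_T)[\ell(-g)]\big|&\le C\sqrt{(d+\log(4/\delta))/n}.
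\end{aligned}\tag{9}$$

By Eq. (1),
$$|R(g)-\widehat R(g)|\le\pi_T\big|p_T^+[g]-p_0^+[g]\big|+\big|\widehat p[g]-p_0^+[g]\big|+\big|(\widehat u_T-u_T)[\ell(-g)]\big|.$$
For large $C_1$, Lemma 7 and Eqs. (8) and (9) yield Eq. (5), together with $\lambda\pi_T|\widehat V(g)-V(g)|\le\varepsilon$ for all $g$. Hence, for every $g\in\mathcal G$,
$$\begin{aligned}
R(\widehat g)&\le\widehat R(\widehat g)+\lambda\pi_T\widehat V(\widehat g)+\varepsilon\le\widehat R(g)+\lambda\pi_T\widehat V(g)+\varepsilon\\
&\le R(g)+2\lambda\pi_T\widehat V(g)+2\varepsilon\le R(g)+2\lambda\pi_TV(g)+4\varepsilon.
\end{aligned}$$
This proves Eq. (6). □

## B Proof of Corollary 2

By Section 3.2, the correct classifier in (a) and the Bayes classifier in (b) are stable. The bounds for a known prior $\pi$ follow from Eq. (6) with $\pi_T=\pi_{\min}=\pi$.

Now suppose that $\pi$ is unknown in (a). The penalty
$$\pi\widehat V(g)=\min_{|a|\le1}\big\|(\widehat u_t[g]-a)_t\big\|_{(m)}$$
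does not involve $\pi$. In $\widehat R$, replace $\pi$ with
$$\widehat\pi:=\min\{\widehat u_0(g=1):g\in\mathcal G,\ \widehat p[g]=1\}.$$
Apply Eq. (7) once more, to the unlabeled samples of round $0$. The correct classifier is feasible, so $\widehat\pi\le\pi+\mathcal O(\varepsilon)$. By Eq. (9), every feasible $g$ satisfies $u_0(g=1)\ge\pi p_0^+(g=1)\ge\pi-\mathcal O(\varepsilon)$. Thus $|\widehat\pi-\pi|=\mathcal O(\varepsilon)$, and the objective in Eq. (4) changes by $\mathcal O(\varepsilon)$ uniformly in $g$. □

## C Proof of Theorem 3

We draw the instance at random, independently of the coins that time the drift. A lower bound on the average risk then holds for some fixed instance. Let $\omega$ denote the instance together with the coins. All distributions are supported on a set shattered by $\mathcal G$, which contains two fixed points $x^+$ and $x^-$.

We use Le Cam's two-point argument in the following form.

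**Lemma 8.** *Let $\iota$ be a measure-preserving involution of an event $\Omega$ that leaves $p_0^\pm$ unchanged. Suppose that for each $\omega\in\Omega$:*

1. *a point $z(\omega)=z(\iota\omega)$ has the same mass $w(\omega)$ under $u_T$ in both cases, and has opposite deterministic labels;*
2. *the two versions of $u_t$ differ only by a transfer of mass $\chi_t(\omega)$ between $x^+$ and $x^-$, each of which has mass at least $1/4$ in both versions.*

*Then the expected contribution of $z$ to the risk, on the event $\Omega$, is at least*
$$\frac14\,\mathrm E\Big[\mathbf 1_\Omega\,w\,\Big(1-2\sqrt{n\textstyle\sum_t\chi_t^2}\Big)_+\Big].$$

*Proof.* The Kullback–Leibler divergence for one sample of round $t$ is at most the chi-squared divergence, which is at most $8\chi_t^2$. By Pinsker's inequality, the two laws of the data have total variation distance $\mathrm{TV}\le2(n\sum_t\chi_t^2)^{1/2}$. Since $\ell(v)+\ell(-v)\ge1/2$ for every real $v$, the two expected losses at $z$ sum to at least $(1-\mathrm{TV})/2$. Averaging over $\omega$ and $\iota\omega$ proves the claim. □

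**Proof of (a).** Let $k:=\lfloor d/2\rfloor-1\ge2$. Name $2k$ further shattered points $z_1^\pm,\dots,z_k^\pm$ in a uniformly random order. For $0<\alpha\le1/(2k)$ and $0\le i\le k$, define
$$P_i:=(1-i\alpha)\delta_{x^+}+\alpha\sum_{j\le i}\delta_{z_j^+},\qquad N_i:=(1-i\alpha)\delta_{x^-}+\alpha\sum_{j\le i}\delta_{z_j^-},$$
and keep both sequences constant after $k$. These instances are realizable.

Take $p_t^-=N_t$ and $\alpha:=\min\{\gamma_0/2,1/(2k)\}$, so that $\gamma\le\gamma_0$. For $1\le t\le k$, let $\Omega$ be the event that the positive class advances in round $t$. It has probability $1/2$. On $\Omega$, one positive and one negative point enter the support in round $t$. Let $\iota$ exchange them, and let $z$ be the first of the two in a fixed ordering. No marginal distribution changes, and $w=\alpha/2$. Different rounds give different points, so summing the bound of Lemma 8 gives an expected risk of at least $k\alpha/16$.

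**Proof of (b).** Use the same sequences in Example 2, with $\alpha:=\min\{1/(2\sqrt n),1/(2k)\}$. Each of the rounds $1,\dots,k$ introduces one new point. For odd $t<k$, let $\Omega$ be the event that rounds $t$ and $t+1$ shift different classes, and let $z$ and $z'$ be the points they introduce.

Let $\iota$ reverse these two coins and exchange $z$ and $z'$ in the sequences. Both points still enter in the same rounds, but their labels are reversed. Only $u_t$ changes, with $|\chi_t|=\alpha/2$. Since $\Pr(\Omega)=1/2$ and $w=\alpha/2$, summing over $t$ gives an expected risk of at least $\lfloor k/2\rfloor\alpha/32$.

**Proof of (c).** Name two further points $z^+$ and $z^-$ in a random order. Let
$$\Lambda:=1+\log T,\qquad\alpha:=\min\Big\{\frac1{2\Lambda},\frac1{6\sqrt{n\Lambda}}\Big\},\qquad f_i:=\alpha\sum_{j=1}^{\min(i,T)}\frac1j.$$
Then $f_i\le1/2$. Define $P_i:=(1-f_i)\delta_{x^+}+f_i\delta_{z^+}$ and $N_i:=(1-f_i)\delta_{x^-}+f_i\delta_{z^-}$.

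Let $I_t$ and $J_t=t-I_t$ count the shifts of the two classes. On the whole probability space, let $\iota$ reverse all coins and exchange $z^+$ and $z^-$. Then $|\chi_t|=|f_{I_t}-f_{J_t}|/2$. Since $I_t$ and $J_t$ have the same law, $\mathrm E[\chi_t^2]\le\mathrm{Var}(f_{I_t})$. With $B\sim\mathrm{Bin}(t-1,1/2)$, the Efron–Stein inequality gives
$$\mathrm{Var}(f_{I_t})\le\frac{t\alpha^2}4\,\mathrm E\Big[\frac1{(B+1)^2}\Big]\le\frac{t\alpha^2}2\,\mathrm E\Big[\frac1{(B+1)(B+2)}\Big]\le\frac{2\alpha^2}{t+1}.$$
Hence $\mathrm E[2(n\sum_t\chi_t^2)^{1/2}]\le2\alpha\sqrt{2n\Lambda}\le1/2$.

Let $z$ be the heavier of $z^\pm$ in round $T$, with ties broken by a fixed ordering. Its mass is at least $f_{\lceil T/2\rceil}/2\ge\alpha\Lambda/8$. Lemma 8 gives an expected risk of at least $\alpha\Lambda/64$.

**Proof of (d).** Let $\alpha:=1/(4T)$ and $\nu:=n/\sqrt T\le1/4$, and name $z^\pm$ at random as in (c). Let $I_t$ count the positive shifts, and let $J$ be an independent copy of $I$.

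Partition the rounds into at most $n$ windows such that $t-t'\le T/n$, where $t'$ denotes the first round in the window of $t$. Let $h_t$ be constant on each window, with independent uniform values in $[0,\nu]$. The variables $J$ and $h$ are part of the instance. For $i,t\le T$, define
$$P_i:=(1-\alpha i)\delta_{x^+}+\alpha i\,\delta_{z^+},\qquad p_t^-:=(1-\alpha J_t-h_t)\delta_{x^-}+\alpha J_t\delta_{z^-}+h_t\delta_{x^+}.$$
Then $\gamma\le2\alpha$. A classifier that is positive on $x^+,z^+$ and negative on $x^-,z^-$ has error at most $\nu$ in every round.

Let $\iota$ exchange $I$ with $J$, exchange $z^+$ with $z^-$, and add $\alpha(J_{t'}-I_{t'})$ to $h_t$. Let $\Omega$ be the event that all new values of $h$ lie in $[0,\nu]$. Then $\iota$ is a measure-preserving involution of $\Omega$. The increments of $J-I$ are independent and centered with variance $1/2$, so
$$\Pr(\Omega^c)\le n\alpha\sqrt{T/2}\,/\,\nu<1/5.$$
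Moreover, $|\chi_t|=\frac\alpha2|(J_t-I_t)-(J_{t'}-I_{t'})|$. Therefore $\sum_t\mathrm E[\chi_t^2]\le1/(128n)$, and $\mathrm E[2(n\sum_t\chi_t^2)^{1/2}]<1/5$.

Choose $z$ as in (c). Its mass $\alpha\max\{I_T,J_T\}/2$ is at least $1/16$ with probability at least $3/4$. By Lemma 8, the expected risk is at least $\frac1{64}(\frac34-\frac15-\frac15)$. □
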